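\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{asm}{Assumption}

\newcommand{\var}[2]{{\rm Var}_{#1}[#2]}
\newcommand{\cov}[3]{{\rm Cov}_{#1}[#2,#3]}
\newcommand{\pa}[1]{#1_{\langle\alpha\rangle}}
\newcommand{\bsu}{\boldsymbol{u}}
\newcommand{\matmu}{\mathcal{M}(\bsu)}
\DeclareMathOperator{\tr}{tr}

\title{The Bethe-Zeta Formula by a Change of Coordinates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the Bethe-zeta formula of Watanabe and Fukumizu, which expresses the determinant of the Hessian of the Bethe free energy by a graph zeta function.
The proof covers all hypergraphs, all inference families and all locally consistent pseudomarginals.
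We write the Jacobian of the map from natural to expectation parameters in suitable coordinates.
The matrix of the zeta function is then, up to variance factors, a block of this Jacobian, and the Hessian is the complementary block of its inverse.
Neither the Ihara-Bass formula nor any Schur complement is needed.
The same computation yields the positive definiteness condition for the Hessian, and contains the Ihara-Bass formula with matrix weights as a special case.
\end{abstract}

\section{Introduction}

Loopy Belief Propagation (LBP) approximates the marginals of a graphical model by passing messages along its factor graph.
Its fixed points correspond to the stationary points of the {\it Bethe free energy} \citep{YFW}, a function that need not be convex when the graph has several cycles.
The {\it Bethe-zeta formula} measures the effect of the cycles exactly.
It says that the determinant of the Hessian of this function is, up to positive local factors, the reciprocal of a graph zeta function.
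\citet{WF09} found the formula for binary pairwise models, and \citet{WF11} established it for exponential families on hypergraphs.
They applied it to the convexity of the Bethe free energy and to the uniqueness and stability of LBP fixed points.
It has also been used in the asymptotic analysis of graph covers \citep{MT}.

The proof of \citet{WF11} reduces both sides to a third matrix, indexed by the vertices, in four steps.
First, the Ihara-Bass formula \citep{Ihara,Bass} is extended to hypergraphs with matrix weights.
Second, the factor coordinates are eliminated from the Hessian.
Third, the resulting Schur complement is matched with the Ihara-Bass matrix by block inversion of the covariance matrices.
Fourth, the leftover determinants are combined by another identity at each factor.
The derivation of \citet[Lemmas 12--14]{MT} takes the same route, and we know of no shorter one in this generality.

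The aim of this paper is to show that the third matrix can be dispensed with.
LBP fixed points are described by two conditions.
One is local consistency, which is linear in the expectation parameters.
The other is that the beliefs reparameterize the model, which is affine in the natural parameters.
We linearize the two conditions together and compute the determinant of the resulting map twice.
In natural parameters the map is block triangular and displays the zeta function.
In expectation parameters it is block triangular and displays the Hessian.
Each block is found by one substitution, and the formula follows from the multiplicativity of determinants.

Several ideas in this argument come from earlier work.
The description of fixed points by two conditions is that of \citet{WJW} and \citet{ITA}.
That Legendre duality lies behind the Bethe-zeta formula is an idea of \citet[Section 4.1.1]{Wthesis}, who offers it as an intuition; this is the closest precedent for our approach.\footnote{For the content of that section we rely on its description in Section 4.1 of \citet{WF11}.}
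For binary pairwise models, \citet[Sections 2.1 and 3.4]{W26} compares the nullities and orientations of the message Jacobian and the reduced Hessian by changing coordinates and eliminating variables in two orders.
Our last step is the usual proof of Jacobi's identity for complementary minors \citep{HJ}, and a comparison of block triangular matrices also underlies the proof of \citet{Bass}.
What we add is the explicit pair of coordinate systems that turns the duality into a complete proof, including the local factors.

The rest of the paper proceeds as follows.
Section~\ref{sec:pre} recalls inference families and the Bethe free energy, and Section~\ref{sec:zeta} recalls the zeta function.
Section~\ref{sec:main} proves the two main results of \citet{WF11}: the Bethe-zeta formula (Theorem~\ref{thm:BZ}) and the positive definiteness condition (Theorem~\ref{thm:pos}).
Section~\ref{sec:sum} contains concluding remarks.
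The appendix supplies the classical expansion of the Euler product.

\section{Preliminaries}\label{sec:pre}

In this section we fix the setting, which is that of \citet{WF11}.

\subsection{Hypergraphs and inference families}

Let $H=(V,F)$ be a finite hypergraph, whose {\it factors} $\alpha\in F$ are non-empty subsets of $V$.
The number of factors containing a vertex $i$ is denoted by $d_i$.
Each incidence $i\in\alpha$ is regarded as a directed edge $\alpha\to i$, and $\vec E$ is the set of these edges.

An {\it exponential family} consists of the densities $\exp(\langle\theta,\phi(x)\rangle-\psi(\theta))$ with respect to a base measure, where the {\it natural parameter} $\theta$ ranges over the interior of the convex set $\{\psi<\infty\}$.
Differentiation gives $\nabla\psi={\rm E}[\phi]$ and $\nabla^2\psi=\var{}{\phi}$.
If this covariance matrix is always invertible, then $\psi$ is strictly convex and $\theta\mapsto\eta:=\nabla\psi(\theta)$ is a diffeomorphism onto an open set of {\it expectation parameters}.
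The inverse map is the gradient of the Legendre transform $\varphi$ of $\psi$, so that
\begin{equation}\label{eq:legendre}
 \nabla^2\varphi(\eta)=\var{}{\phi}^{-1}.
\end{equation}

For each vertex $i$, take an exponential family $\mathcal{E}_i$ in a variable $x_i$, with sufficient statistic $\phi_i$ of dimension $r_i$.
For each factor $\alpha$, take an exponential family $\mathcal{E}_\alpha$ in $x_\alpha=(x_i)_{i\in\alpha}$, with the product base measure and with sufficient statistic and expectation parameter of the form
\[
 \phi_\alpha=\big(\pa{\phi},(\phi_i)_{i\in\alpha}\big),\qquad
 \eta_\alpha=\big(\pa{\eta},(\eta_{\alpha:i})_{i\in\alpha}\big).
\]
The component $\pa{\phi}$ may be empty.
The collection is called an {\it inference family} if it satisfies two assumptions.

\begin{asm}\label{asm:inv}
In every $\mathcal{E}_i$ and $\mathcal{E}_\alpha$, the sufficient statistic has an invertible covariance matrix at all parameters.
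\end{asm}

\begin{asm}\label{asm:closed}
For $i\in\alpha$, the $x_i$-marginal of every density in $\mathcal{E}_\alpha$ belongs to $\mathcal{E}_i$.
\end{asm}

\subsection{Bethe free energy}

Let $L$ be the set of expectation parameters $\{\eta_\alpha,\eta_i\}$ with $\eta_{\alpha:i}=\eta_i$ for all $i\in\alpha$.
The corresponding densities $\{b_\alpha,b_i\}$ are called {\it pseudomarginals}.
At a point of $L$, the $x_i$-marginal of $b_\alpha$ lies in $\mathcal{E}_i$ by Assumption~\ref{asm:closed} and has expectation parameter $\eta_i$.
It is therefore $b_i$, and in particular
\begin{equation}\label{eq:var}
 \var{b_\alpha}{\phi_i}=\var{b_i}{\phi_i}\qquad(i\in\alpha).
\end{equation}

On $L$ we use the coordinate $\xi=\{\pa{\eta},\eta_i\}$, which ranges over an open subset of a vector space $\Xi$.
Let $R_\alpha$ and $R_i$ be the coordinate projections
\[
 R_\alpha\xi=\big(\pa{\eta},(\eta_i)_{i\in\alpha}\big),\qquad R_i\xi=\eta_i .
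\]
For a graphical model with compatibility functions $\exp\langle\bar\theta_\alpha,\phi_\alpha\rangle$, the {\it Bethe free energy} is
\[
 F_B(\xi):=-\sum_{\alpha\in F}\langle\bar\theta_\alpha,R_\alpha\xi\rangle
 +\sum_{\alpha\in F}\varphi_\alpha(R_\alpha\xi)+\sum_{i\in V}(1-d_i)\,\varphi_i(R_i\xi).
\]
Write $\Sigma_\alpha=\var{b_\alpha}{\phi_\alpha}$ and $\Sigma_i=\var{b_i}{\phi_i}$.
By Eq.~(\ref{eq:legendre}), the Hessian $\nabla^2F_B$ is the matrix
\begin{equation}\label{eq:K}
 K:=\sum_{\alpha\in F}R_\alpha^T\Sigma_\alpha^{-1}R_\alpha+\sum_{i\in V}(1-d_i)\,R_i^T\Sigma_i^{-1}R_i .
\end{equation}

\section{Graph zeta function}\label{sec:zeta}

For two directed edges, write $(\beta\to j)\rightharpoonup(\alpha\to i)$ if $j\in\alpha$, $j\ne i$ and $\beta\ne\alpha$.\footnote{The condition $\beta\neq\alpha$ is not printed in Section 3.1 of \citet{WF11}, but it is intended: it is stated in their Section 6.1 and used in their proof of the Ihara-Bass type formula.}
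A {\it closed geodesic} is a sequence $c=(e_1,\dots,e_n)$ with $e_1\rightharpoonup\cdots\rightharpoonup e_n\rightharpoonup e_1$.
It is {\it prime} if it is not a repetition of a shorter one.
A {\it prime cycle} is a prime closed geodesic up to cyclic permutation, and $\mathfrak{P}_H$ is the set of prime cycles.

Let $\bsu=\{u^\alpha_{j\to i}\}$ be a family of $r_i\times r_j$ matrices, one for each factor $\alpha$ and each ordered pair of distinct $i,j\in\alpha$.
Let $\mathfrak{X}(\vec E)$ be the space of vectors $\mu=\{\mu_{\alpha\to i}\}$ with $\mu_{\alpha\to i}$ of dimension $r_i$.
The operator $\matmu$ on this space is defined by
\begin{equation}\label{eq:M}
 (\matmu\mu)_{\alpha\to i}:=\sum_{j\in\alpha,\ j\ne i}u^\alpha_{j\to i}\sum_{\beta\ni j,\ \beta\ne\alpha}\mu_{\beta\to j}.
\end{equation}
The weight of a closed geodesic is the product of blocks
$\pi(c):=\matmu_{e_1,e_n}\cdots\matmu_{e_3,e_2}\matmu_{e_2,e_1}$, and the {\it graph zeta function} is
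\[
 \zeta_H(\bsu):=\prod_{\mathfrak{p}\in\mathfrak{P}_H}\det\big(I-\pi(\mathfrak{p})\big)^{-1}.
\]

\begin{thm}\label{thm:euler}
For all sufficiently small weights the product converges absolutely, and
$\zeta_H(\bsu)^{-1}=\det(I-\matmu)$.
\end{thm}

This is a standard expansion \citep{ST}, and we include its proof in Appendix~\ref{app}.
It shows that $\zeta_H^{-1}$ continues to a polynomial in the weights.
As in \citet{WF11}, this continuation is what is meant by $\zeta_H(\bsu)^{-1}$ for general $\bsu$.

\section{Main theoretical results}\label{sec:main}

In Subsection~\ref{sec:BZ} we prove the Bethe-zeta formula.
The remaining two subsections apply the same computation to other matrices.

\subsection{Bethe-zeta formula}\label{sec:BZ}

\begin{thm}[{\citealp[Section 4.1]{WF11}}]\label{thm:BZ}
Let an inference family on $H$ be given.
For every point of $L$,
\[
 \zeta_H(\bsu)^{-1}=\det(I-\matmu)
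 =\det(\nabla^2F_B)\prod_{\alpha\in F}\det\big(\var{b_\alpha}{\phi_\alpha}\big)
 \prod_{i\in V}\det\big(\var{b_i}{\phi_i}\big)^{1-d_i},
\]
where $u^\alpha_{j\to i}=\var{b_i}{\phi_i}^{-1}\cov{b_\alpha}{\phi_i}{\phi_j}$ and the Hessian is taken in the coordinate $\{\pa{\eta},\eta_i\}$.
\end{thm}

The first equality is Theorem~\ref{thm:euler}.
By Eqs.~(\ref{eq:var}) and (\ref{eq:K}), the second is the following lemma applied to the covariance matrices.
We write $\Sigma^\alpha_{ij}$ for the block of $\Sigma_\alpha$ in the rows of $\phi_i$ and the columns of $\phi_j$.

\begin{lem}\label{lem:main}
Let $\Sigma_\alpha$ and $\Sigma_i$ be any invertible real or complex matrices of the sizes of $\phi_\alpha$ and $\phi_i$, such that $\Sigma^\alpha_{ii}=\Sigma_i$ for all $i\in\alpha$.
Put $u^\alpha_{j\to i}=\Sigma_i^{-1}\Sigma^\alpha_{ij}$ and define $K$ by Eq.~(\ref{eq:K}).
Then
\[
 \det(I-\matmu)\prod_{i\in V}(\det\Sigma_i)^{d_i}
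 =\det K\prod_{\alpha\in F}\det\Sigma_\alpha\prod_{i\in V}\det\Sigma_i .
\]
\end{lem}

\begin{proof}
Let $v=\{v_\alpha,v_i\}$ be an arbitrary vector, with $v_\alpha=(\pa{v},(v_{\alpha:i})_{i\in\alpha})$ partitioned like $\phi_\alpha$.
Define $w$ by $w_\alpha=\Sigma_\alpha v_\alpha$ and $w_i=\Sigma_iv_i$.
Listing the components indexed by $\alpha{:}i$ first, we regard $v$ and $w$ as elements of $\mathfrak{X}(\vec E)\oplus\Xi$.
Introduce new coordinates $(\mu,h)$ for $v$ and $(\delta,y)$ for $w$ by
\begin{align*}
 \mu_{\alpha\to i}&=v_{\alpha:i}-v_i, & \pa{h}&=\pa{v}, & h_i&=v_i+\sum_{\alpha\ni i}\mu_{\alpha\to i},\\
 \delta_{\alpha\to i}&=w_{\alpha:i}-w_i, & \pa{y}&=\pa{w}, & y_i&=w_i .
\end{align*}
Both changes are made by successively adding a multiple of one coordinate to another, so both have determinant one.
Hence the linear map $J:(\mu,h)\mapsto(\delta,y)$ has the same determinant as $v\mapsto w$:
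\[
 \det J=\prod_{\alpha\in F}\det\Sigma_\alpha\prod_{i\in V}\det\Sigma_i\neq0 .
\]

{\it Suppose that $h=0$.}
Then $\pa{v}=0$ and $v_{\alpha:j}=v_j+\mu_{\alpha\to j}=-\sum_{\beta\ni j,\,\beta\ne\alpha}\mu_{\beta\to j}$.
Using $\Sigma^\alpha_{ii}=\Sigma_i$ and Eq.~(\ref{eq:M}), we get
\[
 \delta_{\alpha\to i}=\sum_{j\in\alpha}\Sigma^\alpha_{ij}v_{\alpha:j}-\Sigma_iv_i
 =\Sigma_i\Big(\mu_{\alpha\to i}+\sum_{j\in\alpha,\ j\ne i}u^\alpha_{j\to i}v_{\alpha:j}\Big)
 =\Sigma_i\,(\mu-\matmu\mu)_{\alpha\to i}.
\]
Thus $\delta=S(I-\matmu)\mu$, where $S$ is block diagonal with the block $\Sigma_i$ at each edge $\alpha\to i$.

{\it Suppose instead that $\delta=0$.}
Then $w_\alpha=R_\alpha y$ and $w_i=R_iy$, that is, $v_\alpha=\Sigma_\alpha^{-1}R_\alpha y$ and $v_i=\Sigma_i^{-1}R_iy$.
Since $h_i=\sum_{\alpha\ni i}v_{\alpha:i}+(1-d_i)v_i$ by definition, we get
\[
 h=\sum_{\alpha\in F}R_\alpha^Tv_\alpha+\sum_{i\in V}(1-d_i)R_i^Tv_i=Ky .
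\]

Now write the linear map $(\mu,h)\mapsto(\delta,h)$ once directly, and once as $J$ followed by $(\delta,y)\mapsto(\delta,h)$.
The two computations give
\begin{equation}\label{eq:key}
 \begin{bmatrix} S(I-\matmu) & * \\ 0 & I\end{bmatrix}
 =\begin{bmatrix} I & 0 \\ {*} & K\end{bmatrix}J .
\end{equation}
Take determinants, noting that $\det S=\prod_i(\det\Sigma_i)^{d_i}$.
\end{proof}

This completes the proof of Theorem~\ref{thm:BZ}.
The coordinates have a simple meaning for LBP, although the proof does not use it.
The vector $v$ is a variation of the natural parameters of the beliefs, and $w$ is the induced variation of the expectation parameters.
Then $-\mu$ is the change of the messages, and $h$ is the change of the natural parameter of $\prod_\alpha b_\alpha\prod_ib_i^{1-d_i}$.
The vector $\delta$ measures the failure of local consistency.
So $\delta=0$ and $h=0$ are the two fixed point conditions of the introduction, linearized.

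\subsection{Positive definiteness condition}

\begin{thm}[{\citealp[Section 4.2]{WF11}}]\label{thm:pos}
Let $\bsu$ be the weights of Theorem~\ref{thm:BZ} at a point of $L$.
If $\matmu$ has no eigenvalue in the real interval $[1,\infty)$, then $\nabla^2F_B$ is positive definite at that point.
\end{thm}

Like the original proof, ours scales the weights down to zero.
Since Lemma~\ref{lem:main} allows arbitrary matrices, we can do this on the Hessian itself, without correlation matrices or norm bounds.

\begin{proof}
For $t\in[0,1]$, let $\Sigma_\alpha(t)$ be obtained from $\var{b_\alpha}{\phi_\alpha}$ by multiplying all off-diagonal blocks by $t$, the blocks being those of $\pa{\phi}$ and of the individual $\phi_i$.
It is a convex combination of a positive definite matrix and its block diagonal part, so it is positive definite.
Keep $\Sigma_i=\var{b_i}{\phi_i}$, and let $K(t)$ be the symmetric matrix given by Eq.~(\ref{eq:K}).

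Lemma~\ref{lem:main} applies with the weights $t\bsu$.
By hypothesis $\det(I-t\matmu)\ne0$, so $K(t)$ is nonsingular for all $t\in[0,1]$.
The matrix $K(0)$ is block diagonal with blocks $\var{b_\alpha}{\pa{\phi}}^{-1}$ and $d_i\Sigma_i^{-1}+(1-d_i)\Sigma_i^{-1}=\Sigma_i^{-1}$, hence positive definite.
The smallest eigenvalue of $K(t)$ is continuous in $t$ and never zero.
Therefore $K(1)=\nabla^2F_B$ is positive definite.
\end{proof}

\subsection{Special case: determinant formula of Ihara-Bass type}

The main tool of the original proof is now a special case of Lemma~\ref{lem:main}.
For arbitrary complex weights $\bsu$, let $U_\alpha$ be the block matrix indexed by $i,j\in\alpha$, with identity blocks on the diagonal and $(i,j)$ block $u^\alpha_{j\to i}$ for $i\neq j$.
Take all components $\langle\alpha\rangle$ to be empty, so that $R_\alpha$ restricts a vector indexed by $V$ to $\alpha$.
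Let $\mathcal{D}$ be block diagonal with blocks $d_iI_{r_i}$.

\begin{cor}[{\citealp[Section 3.2]{WF11}}]
If every $U_\alpha$ is invertible, then
\[
 \zeta_H(\bsu)^{-1}=\det\Big(I-\mathcal{D}+\sum_{\alpha\in F}R_\alpha^TU_\alpha^{-1}R_\alpha\Big)\prod_{\alpha\in F}\det U_\alpha .
\]
\end{cor}

\begin{proof}
Apply Lemma~\ref{lem:main} with $\Sigma_i=I$ and $\Sigma_\alpha=U_\alpha$, and use Theorem~\ref{thm:euler}.
\end{proof}

\section{Summary and discussions}\label{sec:sum}

We have obtained the Bethe-zeta formula as the determinant of the single matrix identity (\ref{eq:key}).
The only statistical inputs are Eqs.~(\ref{eq:legendre}) and (\ref{eq:var}).
The argument is short because it never looks inside an inverse covariance matrix: the zeta side involves only blocks of $\Sigma_\alpha$, and the Hessian side involves $\Sigma_\alpha^{-1}$ only as a whole.

The identity also accounts for each local factor in the formula.
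The Legendre map contributes one covariance determinant for every factor and every vertex.
Passing from messages to expectations contributes one for every directed edge, on the other side of the equation.
The exponent $1-d_i$ is the difference of these counts at the vertex $i$.

\appendix
\section{Proof of Theorem~\ref{thm:euler}}\label{app}

Let $m=|\vec E|$ and $r=\max_ir_i$, and suppose that every weight has spectral norm at most $a$, where $ma<1$.
Then $\matmu$ and all $\pi(c)$ have norm less than one.
There are at most $m^n$ closed geodesics of length $n$, each with $|\tr\pi(c)|\le ra^n$, so the series below converge absolutely.

Expanding the matrix product shows that $\tr(\matmu^n)$ is the sum of $\tr\pi(c)$ over the closed geodesics $c$ of length $n$.
Each closed geodesic is, in exactly one way, a $k$-fold repetition of a prime one.
A prime cycle $\mathfrak{p}$ of length $|\mathfrak{p}|$ has exactly $|\mathfrak{p}|$ representatives, and $\tr(\pi(\mathfrak{p})^k)$ is the same for all of them.
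Hence
\[
 \sum_{n\ge1}\frac{\tr(\matmu^n)}{n}
 =\sum_{\mathfrak{p}\in\mathfrak{P}_H}\sum_{k\ge1}\frac{|\mathfrak{p}|\,\tr(\pi(\mathfrak{p})^k)}{k|\mathfrak{p}|}
 =\sum_{\mathfrak{p}\in\mathfrak{P}_H}\sum_{k\ge1}\frac{\tr(\pi(\mathfrak{p})^k)}{k}.
\]
Exponentiate both sides, using $\exp\sum_{k\ge1}\tr(X^k)/k=\det(I-X)^{-1}$ for $\|X\|<1$. \qed

\end{document}
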